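\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\err}{\mathsf{Err}(\psi,\psi')}
\newcommand{\ind}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\textup{Trace}}
\newcommand{\cost}{\textup{cost}}
\newcommand{\opt}{\textup{opt}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ah}{\widehat{A}}

\title{Uniform Hypergraph Partitioning:\\ An Elementary Proof of Consistency with and without Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
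\maketitle

\begin{abstract}
Ghoshdastidar and Dukkipati (JMLR, 2017) showed that a spectral method, TTM, recovers a planted partition in a sparse weighted uniform hypergraph, even when only a small sample of the edges is observed. Their proof controls two sources of randomness:
\\(i) the edge weights, through a scalar and a matrix Bernstein inequality, and
\\(ii) the sample, through two further applications of these inequalities.

We replace all four estimates by one lemma, proved by a two-term recursion and Markov's inequality. No variance is computed, and the degrees need no estimate of their own. Together with short direct arguments for the remaining steps, this gives both consistency theorems at full strength. Beyond textbook linear algebra, the only result quoted is the approximation guarantee of the $k$-means routine that the algorithm calls.
\end{abstract}

\section{Introduction}

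Many clustering problems come with similarities among $m$ objects at a time, and these define a weighted $m$-uniform hypergraph. The tensor trace maximisation (TTM) algorithm of \citet{GD15} collapses the hypergraph to a graph and applies normalised spectral clustering. Since computing all $\binom{n}{m}$ weights is expensive, the graph is often estimated from a random sample of the edges.

\citet[Theorems 2 and 9]{GD17b} bounded the number of mis-clustered nodes for TTM and for its sampled variant. Their planted model allows arbitrary weight distributions on $[0,1]$, a growing number of classes and unequal class sizes. As in the analysis of graphs \citep{Rohe11,Lei15}, the proof shows that a normalised matrix concentrates, that its dominant eigenvectors reflect the classes, and that $k$-means finds them. The first stage takes four tail bounds, each with its own variance calculation, and rests on the matrix Bernstein inequality \citep{Tropp12}. The other two stages are imported from \citet{GD17a}. We keep this outline, but show that it can be completed with much less work.

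\subsection{Contributions in this Paper}

We prove both results, as Theorems~\ref{thm_ttm} and~\ref{thm_sampled}, for the same algorithms and with the same error bounds. The main simplification is Lemma~\ref{lem_conc}, which comes from three observations.

First, generating the hypergraph and sampling from it are operations of the same kind. Each adds up independent graphs, none of which carries more than a small fraction of any expected degree. One lemma therefore serves for both.

Second, an adjacency matrix $A$ has zero diagonal, so its degree matrix $D$ is the diagonal of $D+A$. A norm bound for the deviation of this one matrix controls the degrees as well.

Third, after division by the expected degrees, the summands are non-negative matrices with small row sums. A trace moment can then be bounded by multiplying the all-ones vector by one summand at a time. The resulting recursion is that of Pascal's triangle, and it gives the same rate as the matrix Bernstein inequality.

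In the later stages, we compare projections rather than eigenvectors, so no aligning rotation is needed. A single counting argument then gives both the separation required by $k$-means and the error bound.

Sections~\ref{sec_model} and~\ref{sec_alg} describe the model and the algorithm. Sections~\ref{sec_cons} and~\ref{sec_sampling} derive the theorems from four lemmas, which are proved in full in the appendix.

\subsection{Notations}

We write $\Vert\cdot\Vert_2$ for the Euclidean or spectral norm, $\Vert\cdot\Vert_F$ for the Frobenius norm, $\lambda_i(\cdot)$ for the $i^{th}$ largest eigenvalue, $\ind\{\cdot\}$ for an indicator and $\one$ for the all-ones vector. Inequalities between vectors or matrices are entry-wise. For a matrix $X$ without zero rows, $\overline{X}$ is obtained by scaling every row to unit norm. Asymptotic statements refer to $n\to\infty$, and all constants hidden in $O(\cdot)$ are absolute.

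By a \emph{graph} we mean a symmetric non-negative $n\times n$ matrix $M$ with zero diagonal. Its degree matrix is $D(M)=\textup{diag}(M\one)$. If all degrees are positive, we put
\[
L(M)=D(M)^{-1/2}MD(M)^{-1/2}.
\]
This symmetric matrix is similar to the stochastic matrix $D(M)^{-1}M$. Hence $\Vert L(M)\Vert_2=1$, and $D(M)^{1/2}\one$ is an eigenvector with eigenvalue 1.

\section{Formal Description of the Problem}
\label{sec_model}

Let $\psi$ divide $\Vc=\{1,\ldots,n\}$ into $k$ classes of sizes $n_1\geq\ldots\geq n_k\geq1$, and let $\psi_i$ be the class of node $i$. We assume $2\leq k<n$, since otherwise there is nothing to estimate. Fix $m\geq2$, and let $\Ec$ consist of all $m$-element subsets of $\Vc$. The weights $(w_e)_{e\in\Ec}$ are independent random variables in $[0,1]$ with
\[
\E[w_{\{i_1,\ldots,i_m\}}]=\alpha_n\mathbf{B}_{\psi_{i_1}\ldots\psi_{i_m}},
\]
where $\alpha_n\in[0,1]$, and $\mathbf{B}$ is a symmetric tensor of order $m$ with entries in $[0,1]$. The parameters, including $k$, may vary with $n$. The error of an estimate $\psi'$ is
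\[
\err=\min_\sigma\sum_{i=1}^n\ind\{\psi_i\neq\sigma(\psi'_i)\},
\]
where $\sigma$ runs over the permutations of the $k$ labels.

\subsection{A Look at Earlier Approaches}

The use of matrix concentration for normalised Laplacians goes back to \citet{Oliveira09} and \citet{Chung11}, and was carried to hypergraphs by \citet{GD17a,GD17b}. We borrow from these works the algebra that exchanges expected degrees for observed ones. The proof of matrix Bernstein in \citet{Tropp12} relies on Lieb's concavity theorem. \citet{Tropp16} gives a more elementary bound for general independent sums, which still takes the matrix variance as input. \citet{Ahn18} remove the logarithmic factors by a longer combinatorial analysis, but for a different algorithm, which deletes heavy rows, and for a fixed number of classes.

The trace method is classical \citep{Furedi81}, and \citet{Lu12,Lu13} applied it to Laplacians of random hypergraphs and graphs. The closest precedent for our count is Lemma~2.6 in the arXiv version of \citet{Hsieh23}. In proving the hypergraph Moore bound, they weight walks by inverse degrees, so that a step along a new edge costs a constant and a step along an old edge costs a small factor. We adapt this idea to words in independent random matrices. It then makes no difference that the entries of a summand are dependent, or that its location is random.

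The remaining steps adapt known arguments, which we reprove in the form needed. The trace inequality in Lemma~\ref{lem_pert} is the curvature lemma of \citet[Lemma~4.2]{Vu13}. The treatment of row normalisation and the counting of nodes with a distant centre are standard \citep{Rohe11,Lei15}. Separation of a spectral embedding in the sense of \citet{Ostrovsky12} was verified earlier by \citet{GD17a} and \citet{Kolev15}. Lemma~\ref{lem_expected} is a form of Lemma~1 of \citet{GD17b}.

\section{Tensor Trace Maximisation (TTM)}
\label{sec_alg}

For $e\in\Ec$, let $R_e$ be the clique on $e$, that is, $(R_e)_{ij}=\ind\{i,j\in e,\ i\neq j\}$. The nodes of $e$ have degree $m-1$ in $R_e$, and all others have degree zero. Summing the adjacency tensor of the hypergraph over all but two indices gives the graph
\begin{equation}
A=(m-2)!\sum_{e\in\Ec}w_eR_e.
\label{eq_A}
\end{equation}

\medskip\noindent\textbf{Algorithm TTM.}
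\begin{enumerate}
\item Compute $A$ as in \eqref{eq_A}.
\item Form $L(A)$.
\item Let $X\in\R^{n\times k}$ hold orthonormal eigenvectors for its $k$ largest eigenvalues.
\item Compute $\overline{X}$.
\item Return the labelling $\psi'$ found by $k$-means on the rows of $\overline{X}$.
\end{enumerate}

As in \citet{GD17b}, Step~5 uses the randomised Lloyd-type routine of \citet{Ostrovsky12}. For a labelling $\phi$ of points in a Euclidean space, let $\cost(\phi)$ be the sum of squared distances from the points to the centroids of their clusters. Let $\opt_\ell$ be the least cost with at most $\ell$ labels. The routine has the following guarantee for any input points.

\medskip\noindent\textbf{Guarantee for Step 5} \citep[Theorem~4.15]{Ostrovsky12}.
\emph{There is an absolute constant $\epsilon_0>0$ with the following property. If $\opt_k\leq\epsilon^2\opt_{k-1}$ for some $\epsilon\in(0,\epsilon_0]$, then with probability $1-O(\sqrt\epsilon)$ the output satisfies}
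\[
\cost(\psi')\leq\frac{1-\epsilon^2}{1-37\epsilon^2}\,\opt_k.
\]
We take $\epsilon_0\leq1/10$, so that the right side is at most $2\,\opt_k$.

\section{Consistency of TTM under the Planted Model}
\label{sec_cons}

Let $\Ac=\E[A]$, $\Dc=D(\Ac)$ and $\Lc=L(\Ac)$. The minimum expected degree of the hypergraph is $d=\min_i\sum_{e\ni i}\E[w_e]$, which we assume to be positive. By \eqref{eq_A},
\begin{equation}
\Dc_{ii}\geq(m-1)!\,d\qquad\text{for all }i.
\label{eq_d}
\end{equation}
The mean weights depend only on the classes, so there is a symmetric $G\in\R^{k\times k}$ with $\Ac_{ij}=G_{\psi_i\psi_j}$ for all $i\neq j$. (If class $j$ is a singleton, any value of $G_{jj}$ may be used.) Following \citet{GD17b}, define
\begin{equation}
\delta=\lambda_k(G)\min_{i}\frac{n_{\psi_i}}{\Dc_{ii}}
-\max_{i,j}\left|\frac{G_{\psi_i\psi_i}}{\Dc_{ii}}-\frac{G_{\psi_j\psi_j}}{\Dc_{jj}}\right|.
\label{eq_delta}
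\end{equation}
Let $P$ be the orthogonal projection onto the vectors that are constant on every class, so that $P_{ij}=\ind\{\psi_i=\psi_j\}/n_{\psi_i}$. The first lemma says that these vectors form the dominant eigenspace of $\Lc$, with a gap of at least $\delta$.

\begin{lemma}
\label{lem_expected}
Let $\delta>0$. The range and the kernel of $P$ are invariant under $\Lc$. For some $\theta\in\R$, the eigenvalues of $\Lc$ are at least $\theta+\delta$ on the range and at most $\theta$ on the kernel. In particular, $\lambda_{k+1}(\Lc)\leq1-\delta$ and $\delta\leq2$.
\end{lemma}

\begin{theorem}
\label{thm_ttm}
Suppose that $\delta>0$ and
\[
\tau:=\frac{kn_1\ln n}{\delta^2d}=o(n_k).
\]
Then, with probability $1-o(1)$, TTM is well defined and $\err=O(\tau)$.
\end{theorem}

Theorem~2 of \citet{GD17b} gives this bound under the condition
\begin{equation}
\delta^2d>\frac{Ckn_1(\ln n)^2}{n_k}.
\label{eq_cond}
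\end{equation}
This condition reads $\tau<n_k/(C\ln n)$, so Theorem~\ref{thm_ttm} covers it for every $C>0$. We use the hypothesis $\tau=o(n_k)$ for convenience; the original argument can also accommodate it.

\subsection{Proof of Theorem~\ref{thm_ttm}}

We use three lemmas, stated so that they apply unchanged to the sampled algorithm. The first is the only concentration estimate in the paper.

\begin{lemma}
\label{lem_conc}
Let $M=\sum_tM_t$ be a finite sum of independent random graphs whose mean $\Mc=\E[M]$ has positive degrees. Suppose that $D(M_t)\leq\rho D(\Mc)$ almost surely for every $t$, and that $\eta:=24\sqrt{\rho\lceil\ln n\rceil}\leq\frac12$. Then, with probability at least $1-\frac1n$,
\[
D(M)\geq\tfrac12D(\Mc)\qquad\text{and}\qquad\Vert L(M)-L(\Mc)\Vert_2\leq6\eta.
\]
\end{lemma}

The second lemma deals with Steps~3 and~4. Since $X^TX=I$, the rows of $\overline{X}X^T$ are an isometric copy of the rows of $\overline{X}$. We compare them with the rows of $\overline{P}$, which take $k$ orthonormal values, one for each class.

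\begin{lemma}
\label{lem_pert}
Let $M$ be a graph with positive degrees such that $\Vert L(M)-\Lc\Vert_2\leq\gamma<\delta$, and let $X$ hold $k$ dominant orthonormal eigenvectors of $L(M)$. Then $X$ has no zero row, and
\[
\Vert\overline{X}X^T-\overline{P}\Vert_F^2\leq\frac{32kn_1\gamma^2}{\delta^2}.
\]
\end{lemma}

The third lemma deals with Step~5.

\begin{lemma}
\label{lem_kmeans}
Suppose that $\Vert\overline{X}X^T-\overline{P}\Vert_F^2\leq r$, where $0<r\leq\epsilon_0^2n_k/5$. Then $\err\leq12r$ with probability $1-O((r/n_k)^{1/4})$ over the randomness of Step~5.
\end{lemma}

To prove the theorem, apply Lemma~\ref{lem_conc} to the sum \eqref{eq_A}. Each summand has degrees at most $(m-1)!$, so \eqref{eq_d} allows $\rho=1/d$. Since
\[
\frac{\ln n}{d}=\frac{\delta^2\tau}{kn_1}=o(\delta^2)
\]
and $\delta\leq2$, we have $\eta\leq\frac12$ for large $n$. Thus, with probability at least $1-\frac1n$,
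\begin{equation}
D(A)\geq\tfrac12\Dc\qquad\text{and}\qquad
\Vert L(A)-\Lc\Vert_2=O\left(\sqrt{\frac{\ln n}{d}}\right)=o(\delta).
\label{eq_stage1}
\end{equation}
By Lemma~\ref{lem_pert}, the hypothesis of Lemma~\ref{lem_kmeans} then holds for large $n$ with $r=O(\tau)=o(n_k)$. Hence $\err=O(\tau)$ with probability $1-O(n^{-1}+(\tau/n_k)^{1/4})$. \qed

\section{Edge Sampling for TTM}
\label{sec_sampling}

Let $(p_e)_{e\in\Ec}$ be a probability distribution, which may depend on the weights. Given the hypergraph, the algorithm \emph{Sampled TTM} draws $e_1,\ldots,e_N$ independently from this distribution. It then runs Steps~2--5 of TTM with $A$ replaced by
\begin{equation}
\Ah=\sum_{t=1}^N\frac{(m-2)!}{N}\,\frac{w_{e_t}}{p_{e_t}}R_{e_t}.
\label{eq_Ah}
\end{equation}

\subsection{Consistency of Sampled TTM}

\begin{theorem}
\label{thm_sampled}
Let $\beta>0$ be such that, with probability $1-o(1)$, $w_e\leq\beta p_e$ for all $e\in\Ec$. Suppose that $\delta>0$ and
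\[
\widehat\tau:=\frac{kn_1\ln n}{\delta^2}\left(\frac1d+\frac{\beta}{Nd}\right)=o(n_k).
\]
Then, with probability $1-o(1)$, Sampled TTM is well defined and $\err=O(\widehat\tau)=o(n)$.
\end{theorem}

The probability is taken over the weights, the sample and Step~5. Theorem~9 of \citet{GD17b} assumes \eqref{eq_cond} together with
\[
N>C'\left(1+\frac{2\beta}{d}\right)\frac{kn_1(\ln n)^2}{n_k\delta^2}.
\]
For any $C,C'>0$, these conditions give $\widehat\tau<\left(\frac1C+\frac1{2C'}\right)\frac{n_k}{\ln n}$. The error bound stated there is of order $\frac{kn_1\ln n}{\delta^2}\left(\frac1d+\frac1N+\frac{2\beta}{Nd}\right)$, which is at least $\widehat\tau$. Hence that theorem follows from Theorem~\ref{thm_sampled}.

\subsection{Proof of Theorem~\ref{thm_sampled}}

Since $\tau\leq\widehat\tau$, with probability $1-o(1)$ the hypergraph satisfies both \eqref{eq_stage1} and $w_e\leq\beta p_e$ for all $e$. Condition on such a hypergraph. The summands in \eqref{eq_Ah} are then independent graphs with degrees at most $(m-1)!\beta/N$. Their sum has mean $A$, because $p_e>0$ whenever $w_e>0$. By \eqref{eq_d} and \eqref{eq_stage1}, we may take $\rho=2\beta/(Nd)$ in Lemma~\ref{lem_conc}, and again $\rho\ln n\leq2\delta^2\widehat\tau/(kn_1)=o(\delta^2)$. So for large $n$, with conditional probability at least $1-\frac1n$, the graph $\Ah$ has positive degrees and
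\[
\Vert L(\Ah)-\Lc\Vert_2\leq\Vert L(\Ah)-L(A)\Vert_2+\Vert L(A)-\Lc\Vert_2
=O\left(\sqrt{\left(\frac1d+\frac{\beta}{Nd}\right)\ln n}\right)=o(\delta).
\]
Lemmas~\ref{lem_pert} and~\ref{lem_kmeans}, with $M=\Ah$ and $r=O(\widehat\tau)=o(n_k)$, give the claim. \qed

\section{Conclusion}

The consistency of TTM, with or without sampling, follows from one elementary fact: a sum of independent graphs with small degrees has nearly the same normalised adjacency matrix as its mean. The argument leaves two questions open.

\vskip1ex\noindent{\it(i)} Can the factor $\ln n$ be dropped for a modified algorithm by an equally short argument?
\\ Here it enters through the order of the trace moment. \citet{Ahn18} remove it in a special model, with a considerably longer proof.

\vskip1ex\noindent{\it(ii)} Does the argument extend to iterative sampling?
\\ Lemma~\ref{lem_conc} applies within any round whose sampling distribution is fixed by the earlier rounds. What is missing is control of the bias, or of $\beta$, for the iterative schemes used in practice.

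\appendix
\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem_expected}}

Let $Z_{ij}=\ind\{\psi_i=j\}$ be the $n\times k$ assignment matrix, and let $J$ be diagonal with $J_{ii}=G_{\psi_i\psi_i}/\Dc_{ii}$. Then
\[
\Lc=\Dc^{-1/2}ZGZ^T\Dc^{-1/2}-J.
\]
The diagonals of $\Dc$ and $J$ are constant on classes. So $\Lc$ preserves the range of $P$ and, being symmetric, also the kernel. Put $\theta=-\min_iJ_{ii}$. On the kernel, $\Lc$ acts as $-J$, whose eigenvalues are at most $\theta$.

For a unit vector $x$ in the range, $\Vert Z^T\Dc^{-1/2}x\Vert_2^2=\sum_in_{\psi_i}x_i^2/\Dc_{ii}$. Since $\delta>0$ forces $\lambda_k(G)>0$, definition \eqref{eq_delta} gives
\[
x^T\Lc x\geq\lambda_k(G)\min_i\frac{n_{\psi_i}}{\Dc_{ii}}-\max_iJ_{ii}=\theta+\delta.
\]
Finally, $-1\leq\lambda_{k+1}(\Lc)\leq\lambda_k(\Lc)-\delta\leq1-\delta$. \qed

\subsection{Proof of Lemma~\ref{lem_conc}}

Write $S=D(\Mc)$ and $q=\lceil\ln n\rceil$, and note that $q\rho\leq1$. Consider the symmetric matrix
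\[
W=S^{-1/2}\big(D(M)+M\big)S^{-1/2}-\big(I+L(\Mc)\big).
\]
We first show that $\Vert W\Vert_2\leq\eta$ with probability at least $1-\frac1n$.

The matrix $W$ is similar to $\sum_t(Y_t-\E[Y_t])$, where $Y_t=S^{-1}(D(M_t)+M_t)\geq0$. The entries of $Y_t-\E[Y_t]$ are bounded in absolute value by those of $U_t=Y_t+\E[Y_t]$. The $U_t$ are independent, and
\begin{equation}
U_t\one\leq4\rho\one,\qquad\sum_t\E[U_t]\one=4\cdot\one.
\label{eq_rows}
\end{equation}
Let $s(\ell,j)$ be the sum of $\E[\one^TU_{t_1}\cdots U_{t_\ell}\one]$ over all words $(t_1,\ldots,t_\ell)$ with exactly $j$ distinct letters. Thus $s(0,0)=n$, and $s(\ell,j)=0$ unless $0\leq j\leq\ell$.

Expand $\tr(W^{2q})$ as a sum over words of length $2q$. If a letter occurs exactly once in a word, the corresponding term has mean zero by independence. Every other word has at most $q$ distinct letters. Bounding a trace by the sum of the absolute values of all entries, we get
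\[
\E[\tr(W^{2q})]\leq\sum_{j\leq q}s(2q,j).
\]

Now append a letter $t$ to a word of length $\ell$, and write $y^T=\one^TU_{t_1}\cdots U_{t_\ell}\geq0$. If $t$ is new, then $U_t$ is independent of $y$. So by \eqref{eq_rows}, all new letters together contribute at most $4\,\E[y^T\one]$. If $t$ has already appeared, we use the almost sure bound $y^TU_t\one\leq4\rho\,y^T\one$, and a word with $j$ distinct letters offers $j$ such choices. Hence, for $j\leq q$,
\[
s(\ell+1,j)\leq4\,s(\ell,j-1)+4q\rho\,s(\ell,j).
\]
Induction and Pascal's rule give $s(\ell,j)\leq n4^\ell\binom{\ell}{j}(q\rho)^{\ell-j}$. Therefore
\[
\E[\tr(W^{2q})]\leq n\,4^{2q}\,2^{2q}(q\rho)^q=n\left(\frac{\eta^2}{9}\right)^q.
\]
As $\Vert W\Vert_2^{2q}\leq\tr(W^{2q})$, Markov's inequality yields $\P(\Vert W\Vert_2>\eta)\leq n9^{-q}\leq\frac1n$.

Assume now that $\Vert W\Vert_2\leq\eta$, and let $F=(S^{-1}D(M))^{1/2}$. Graphs have zero diagonal, so the diagonal part of $W$ is $F^2-I$. Thus $|F_{ii}-1|\leq|F_{ii}^2-1|\leq\eta\leq\frac12$, which proves the claim on degrees. With $K=I+L(M)$, we have $W=FKF-I-L(\Mc)$, and so
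\[
L(M)-L(\Mc)=W+(I-F)K+FK(I-F).
\]
Since $\Vert K\Vert_2\leq2$ and $\Vert F\Vert_2\leq\frac32$, the right side has norm at most $\eta+2\eta+3\eta$. \qed

\subsection{Proof of Lemma~\ref{lem_pert}}

Write $L=L(M)$. Weyl's inequality and Lemma~\ref{lem_expected} give $\lambda_{k+1}(L)\leq1-\delta+\gamma<1$. So the positive vector $D(M)^{1/2}\one$, which has eigenvalue 1, lies in the column space of $X$. Hence $X$ has no zero row.

Let $\Delta=P-XX^T$, and let $v_1,\ldots,v_n$ be orthonormal eigenvectors of $\Lc$ in decreasing order of eigenvalue. By Lemma~\ref{lem_expected}, the first $k$ span the range of $P$. So the numbers $a_i=v_i^T\Delta v_i$ are non-negative for $i\leq k$ and non-positive for $i>k$, and their sum is $\tr(\Delta)=0$. Consequently,
\[
\tr(\Lc\Delta)=\sum_i(\lambda_i(\Lc)-\theta)a_i\geq\delta\sum_{i\leq k}a_i
=\delta\big(k-\tr(PXX^T)\big)=\frac\delta2\Vert\Delta\Vert_F^2.
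\]
On the other hand, $XX^T$ maximises $\tr(LQ)$ over orthogonal projections $Q$ of rank $k$, so $\tr(L\Delta)\leq0$. As $\Delta$ has rank at most $2k$,
\[
\frac\delta2\Vert\Delta\Vert_F^2\leq\tr\big((\Lc-L)\Delta\big)
\leq\gamma\sum_i|\lambda_i(\Delta)|\leq\gamma\sqrt{2k}\,\Vert\Delta\Vert_F.
\]
Thus $\Vert\Delta\Vert_F^2\leq8k\gamma^2/\delta^2$.

For non-zero vectors $a,b$, the triangle inequality through $a/\Vert b\Vert_2$ gives
\[
\left\Vert\frac{a}{\Vert a\Vert_2}-\frac{b}{\Vert b\Vert_2}\right\Vert_2\leq\frac{2\Vert a-b\Vert_2}{\Vert b\Vert_2}.
\]
Apply this to corresponding rows of $XX^T$ and $P$. The row normalisation of $XX^T$ is $\overline{X}X^T$, and every row of $P$ has norm at least $n_1^{-1/2}$. We obtain $\Vert\overline{X}X^T-\overline{P}\Vert_F^2\leq4n_1\Vert\Delta\Vert_F^2$, as required. \qed

\subsection{Proof of Lemma~\ref{lem_kmeans}}

Let $x_i$ and $z_{\psi_i}$ be the $i^{th}$ rows of $\overline{X}X^T$ and $\overline{P}$. Then $z_1,\ldots,z_k$ are orthonormal and $\sum_i\Vert x_i-z_{\psi_i}\Vert_2^2\leq r$. By isometry, costs may be computed with the points $x_i$. Centroids minimise squared distances, so $\opt_k\leq\cost(\psi)\leq r$.

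Take any labelling $\phi$ with at most $k$ labels, and let $c_{\phi_i}$ be the centroid of the cluster of $i$. Call $i$ \emph{good} if $\Vert c_{\phi_i}-z_{\psi_i}\Vert_2^2<\frac12$. The number of other nodes is at most
\[
2\sum_i\Vert c_{\phi_i}-z_{\psi_i}\Vert_2^2\leq4\big(\cost(\phi)+r\big)=:b(\phi).
\]
The $z_j$ are at distance $\sqrt2$ from each other, so good nodes of different classes have different labels. If $b(\phi)<n_k$, then every class has a good node. The sets of labels carried by the good nodes of the $k$ classes are then disjoint and non-empty, and so each is a singleton. Therefore
\begin{equation}
b(\phi)<n_k\quad\Longrightarrow\quad
\phi\text{ uses all $k$ labels, and }\Err(\psi,\phi)\leq b(\phi).
\label{eq_count}
\end{equation}

By \eqref{eq_count}, a labelling with fewer than $k$ labels has $b(\phi)\geq n_k$. Since $r\leq n_k/500$, this gives $\opt_{k-1}\geq n_k/4-r\geq n_k/5$. The guarantee for Step~5 thus applies with $\epsilon^2=5r/n_k$, and $\cost(\psi')\leq2r$ with probability $1-O((r/n_k)^{1/4})$. In that case $b(\psi')\leq12r<n_k$, and \eqref{eq_count} gives $\err\leq12r$. \qed

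\end{document}
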